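# A One-Lemma Proof of the Regret and Violation Bounds for Distributed Task Offloading in Multi-Access Edge Computing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the dynamic regret and aggregate violation bounds of Sun and Nakhai for their distributed bandit optimization (DBO) algorithm. As in the original analysis, we assume convex costs with bounded subgradients, bounded decisions and constraint values, feasibility in each time-slot, a zero initial multiplier, and a regularization parameter in a prescribed range. Our range contains the original one. We treat the multiplier as a leaking queue and prove one drift inequality. Its sum is the regret upper bound, and the violation bound then follows by counting what has leaked. No saddle-point inequality, dual gradient estimate or maximization over multipliers is needed. The same argument bounds the actual queue backlog. Under the original parameter condition, it also covers every realization of the ε-greedy policy, of which only one branch was originally analysed.**

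***Index Terms*—Online learning, dynamic regret, aggregate violation, Lyapunov drift, multi-access edge computing.**

## I. INTRODUCTION

Multi-access edge computing (MEC) lets smart devices (SDs) hand part of their workload to nearby servers. The split must be chosen before the current arrivals and channel conditions are known. Sun and Nakhai [1] proposed the DBO algorithm for this task. Their main result bounds its dynamic regret [1, Theorem 1], and a companion result bounds its aggregate constraint violation [1, Theorem 2].

The authors in [3] extend the gradient analysis of [2] to long-term constraints through a regularized Lagrangian. They prove a saddle-point inequality against an arbitrary multiplier, bound both partial gradients, absorb the resulting terms through a quadratic parameter condition, and maximize over the multiplier. The work in [4] adapts this argument to varying step sizes, and [5], [6] obtain dynamic bounds for related primal-dual methods. To our knowledge, the argument of [3], [4] is the shortest earlier one for this type of iteration, and it is the one followed in [1].

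A second line of work uses the Lyapunov drift of a virtual queue [7], [8]. The authors in [9], [10] let the queue leak in order to avoid Slater's condition. The authors in [11] bound the sum of the regret and a queue potential, and then control the queue through a lower bound on the regret. In [12], the violation is written as the final queue plus the accumulated regularization. We borrow these ideas, together with the primal estimate of [2]. However, the works [7]–[12] analyse other updates and do not state the bounds of [1].

In this paper, we show that a suitably weighted drift argument recovers those bounds with no loss in the constants. The contributions are as follows.

- We derive both theorems of [1] from one per-slot inequality, under assumptions implied by those used in [1]. The weight is chosen so that the leak of the multiplier exactly offsets the error that the multiplier causes in the primal step.
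- Under the same assumptions, we show that the violation bound also holds for the queue backlog, which can be much larger than the violation.
- Under the parameter condition of [1], we show that the bounds hold whichever of the two DBO updates the network uses in each time-slot.

In what follows, $\|\cdot\|$ is the Euclidean norm, while $\preceq$ and $[\cdot]^+=\max\{\cdot,0\}$ act entry by entry. The Euclidean projection onto a closed convex set $\mathcal X$ is $\mathcal P_{\mathcal X}$. We use the standard fact that $\|\mathcal P_{\mathcal X}\{\mathbf y\}-\mathbf u\|\le\|\mathbf y-\mathbf u\|$ for $\mathbf u\in\mathcal X$.

Sections II and III recall the model and the performance metrics. Section IV states the results and compares the proofs, and Section V concludes. The proofs are in the Appendix.

## II. SYSTEM MODEL

The network of [1] has $M$ SDs and $N$ servers. In time-slot $t$, SD $m$ receives $b_t^m$ bits, processes $d^m$ bits locally and sends $a^{mn}$ bits to server $n$, which processes $z^n$ bits. These decisions form a vector $\mathbf x$ in the box $\mathcal X=\{\mathbf 0\preceq\mathbf x\preceq\mathbf x_u\}$. The network delay is the convex function

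$$\psi_t(\mathbf x)=\sum_{m=1}^M\max\Big\{\ell_t^m d^m,\ \tau_t^m\sum_{n=1}^N a^{mn}+\max_n\sigma_t^n z^n\Big\},\tag{1}$$

where $\ell_t^m$, $\tau_t^m$ and $\sigma_t^n$ are the per-bit delays of local computing, transmission and edge computing.

The net inflow at the nodes is $\mathbf g_t(\mathbf x)=\mathbf b_t+\mathbf A\mathbf x$, with entries

$$g_t^m(\mathbf x)=b_t^m-d^m-\sum_{n=1}^N a^{mn},\qquad g_t^{M+n}(\mathbf x)=\sum_{m=1}^M a^{mn}-z^n.\tag{2}$$

Each node thus involves at most $K=\max\{M,N\}+1$ decision variables.

## III. PROBLEM FORMULATION

The decision $\mathbf x_t$ is made before $\psi_t$ and $\mathbf g_t$ are revealed. The queues evolve as

$$\mathbf q_1=\mathbf 0,\qquad \mathbf q_{t+1}=[\mathbf q_t+\mathbf g_t(\mathbf x_t)]^+.\tag{3}$$

Let $\mathbf x_t^*$ minimize $\psi_t$ over $\{\mathbf x\in\mathcal X:\mathbf g_t(\mathbf x)\preceq\mathbf 0\}$, and let $\Delta_t=\psi_t(\mathbf x_t)-\psi_t(\mathbf x_t^*)$. The dynamic regret, the aggregate violation and the accumulated variation of the optimum are, respectively,

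$$R_T=\sum_{t=1}^T\Delta_t,\qquad V_T=\Big\|\Big[\sum_{t=1}^T\mathbf g_t(\mathbf x_t)\Big]^+\Big\|,\qquad P_T=\sum_{t=2}^T\|\mathbf x_t^*-\mathbf x_{t-1}^*\|.\tag{4}$$

We set $\mathbf x_{T+1}^*=\mathbf x_T^*$.

## IV. ONLINE RESOURCE ALLOCATION AND ITS ANALYSIS

### A. The algorithm

Fix step sizes $\alpha,\mu>0$ and a regularization parameter $\delta>0$, and put

$$\gamma=1-\alpha\mu\delta.$$

The DBO updates [1, (21)–(23)] can be written as

$$\boldsymbol\lambda_{t+1}=[\gamma\boldsymbol\lambda_t+\mu\,\mathbf g_t(\mathbf x_t)]^+,\tag{5}$$

$$\mathbf x_{t+1}=\mathcal P_{\mathcal X}\big\{\mathbf x_t-\alpha\big(\nabla\psi_t(\mathbf x_t)+\mathbf A^\top\boldsymbol\nu_t\big)\big\}.\tag{6}$$

The ε-greedy policy takes $\boldsymbol\nu_t=\boldsymbol\lambda_t$ with probability ε, and $\boldsymbol\nu_t=\boldsymbol\lambda_{t+1}$ otherwise. The theorems of [1] concern the case $\boldsymbol\nu_t=\boldsymbol\lambda_t$ for all $t$. By (5), the multiplier is a queue that loses the fraction $1-\gamma$ of its content in each time-slot.

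### B. Performance analysis

**Assumption 1.** For every $t$ and every $\mathbf x\in\mathcal X$, the subgradient $\nabla\psi_t(\mathbf x)$ satisfies $\|\nabla\psi_t(\mathbf x)\|\le G$, and we have $\|\mathbf x\|\le R$ and $\|\mathbf g_t(\mathbf x)\|\le D$. Each per-slot problem is feasible, $\mathbf x_1\in\mathcal X$, and $\boldsymbol\lambda_1=\mathbf 0$.

The three bounds are Remarks 2–4 of [1], and feasibility is implicit in the definition of $\mathbf x_t^*$. Appendices C and D of [1] impose $\boldsymbol\lambda_1=\mathbf 0$, $\mathbf x_1=\mathbf 0$ and

$$N\le M,\qquad \delta\ge 4M+2+2\alpha\mu\delta^2.\tag{7}$$

We allow any $\mathbf x_1\in\mathcal X$ and replace (7) by

$$2K\le\delta\le\frac1{2\alpha\mu}.\tag{8}$$

This condition is weaker. Indeed, (7) gives $\delta\ge2\alpha\mu\delta^2$ and $\delta\ge\gamma\delta\ge4M+2\ge2K$.

The analysis rests on the drift of

$$\Phi_t=\frac{\|\mathbf x_t-\mathbf x_t^*\|^2}{2\alpha}+\frac{\|\boldsymbol\lambda_t\|^2}{2\mu}.\tag{9}$$

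**Lemma 1.** *Under Assumption 1 and (8), every time-slot $t\le T$ with $\boldsymbol\nu_t=\boldsymbol\lambda_t$ satisfies*

$$\Phi_{t+1}-\Phi_t+\Delta_t+\frac{\alpha\delta}2\|\boldsymbol\lambda_{t+1}\|^2\le\alpha G^2+\mu D^2+\frac R\alpha\|\mathbf x_{t+1}^*-\mathbf x_t^*\|.\tag{10}$$

*Proof:* See Appendix A. ∎

**Theorem 1.** *Under Assumption 1 and (8), with $\boldsymbol\nu_t=\boldsymbol\lambda_t$ for all $t$,*

$$-RGT\le R_T\le U_T:=\frac{R^2}{2\alpha}+\frac{RP_T}\alpha+T(\alpha G^2+\mu D^2).\tag{11}$$

*Proof:* See Appendix B. ∎

This is Theorem 1 of [1], with $R^2/\alpha$ improved to $R^2/(2\alpha)$.

**Theorem 2.** *Under the hypotheses of Theorem 1,*

$$V_T\le\|\mathbf q_{T+1}\|\le\Big[2\Big(\alpha\delta T+\frac1\mu\Big)(U_T+RGT)\Big]^{1/2}.\tag{12}$$

*Proof:* See Appendix C. ∎

This implies Theorem 2 of [1], whose factored form is [1, (52)]. The expanded form [1, (27)] misprints the term $2\delta TRP_T$ without its factor $R$, which is present again in [1, (29)].

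**Corollary 1.** *Let Assumption 1 hold and $\boldsymbol\nu_t=\boldsymbol\lambda_t$ for all $t$. Fix $\delta\ge2K$ and put $\beta=R\sqrt{G^2+D^2}$. If $T\ge2\delta R^4/\beta^2$ and $\alpha=\mu=R^2/(\beta\sqrt T)$, then*

$$R_T\le\Big(\frac32+\frac{P_T}R\Big)\beta\sqrt T,\qquad V_T\le\|\mathbf q_{T+1}\|=\mathcal O\big(T^{3/4}+\sqrt{TP_T}\big),\tag{13}$$

*where the implied constant depends only on $R$, $G$, $D$ and $\delta$.*

*Proof:* The lower bound on $T$ is the right-hand inequality of (8). Substitute the step sizes into (11) and (12). ∎

**Theorem 3.** *Let Assumption 1 and (8) hold, and let $\gamma\delta\ge2K$. Then (11) and (12) hold for every sequence of choices $\boldsymbol\nu_t\in\{\boldsymbol\lambda_t,\boldsymbol\lambda_{t+1}\}$.*

*Proof:* See Appendix D. ∎

Since (7) implies both parameter conditions, the bounds of [1] hold for every ε and every outcome of the network-wide random choices.

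**Remark 1.** A bound on the backlog is stronger than the same bound on the violation. If the net inflow of a queue is $-1$ for $T/2$ time-slots and then $+1$ for $T/2$ time-slots, its violation is $0$ but its final backlog is $T/2$. In particular, the long-term constraint alone does not empty the queues, contrary to the sufficiency claim in [1, Section III].

### C. Comparison with the saddle-point proof

Table I lists the steps of the earlier proof and what becomes of each.

**TABLE I. Steps of the two proofs**

| Step in [1] | In this paper |
|---|---|
| Saddle-point inequality for every multiplier, (36)–(40) | Only its standard primal half is kept |
| Bound on the primal gradient, (41)–(42) | Kept, with a shorter matrix estimate |
| Bound on the dual gradient, (43) | Not needed |
| Summation by parts for the moving optimum, (44) | Triangle inequality |
| Absorption by a quadratic condition on $\delta$, (47)–(48) | The identity $\gamma+\alpha\mu\delta=1$ |
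| Maximization over the multiplier, (49) | Queue comparison and Cauchy–Schwarz, for Theorem 2 only |

The saving comes from keeping the regularizer as the discount $\gamma$ in (5). The earlier proof places it in the dual gradient, where its square must be estimated and absorbed. That proof also discards the terms $\|\boldsymbol\lambda_t\|^2$ and needs a free multiplier to recover the violation. Here these terms are kept, and they bound the backlog directly. We also avoid [1, (44)], which replaces inner products by products of norms within an equality.

## V. CONCLUSION

We have obtained the regret and violation bounds of [1] from one drift inequality, under assumptions implied by the original ones. The argument also controls the queue backlog and, under the original parameter condition, the complete ε-greedy algorithm. It does not cover the case where different SDs make different ε-greedy choices in the same time-slot, which is left for future work.

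## APPENDIX

We write $\mathbf g_t$ for $\mathbf g_t(\mathbf x_t)$. Since $\mathcal X$ is a box, any two of its points are at distance at most $\|\mathbf x_u\|\le R$.

### A. Proof for Lemma 1

Let $\boldsymbol\lambda\succeq\mathbf 0$. By (2), the entries of $\mathbf A^\top\boldsymbol\lambda$ are $-\lambda^m$, $\lambda^{M+n}-\lambda^m$ and $-\lambda^{M+n}$. Each coordinate of $\boldsymbol\lambda$ occurs in at most $K$ of them, and $(u-v)^2\le u^2+v^2$ for $u,v\ge0$. Hence

$$\|\mathbf A^\top\boldsymbol\lambda\|^2\le K\|\boldsymbol\lambda\|^2.\tag{14}$$

Put $\mathbf h=\nabla\psi_t(\mathbf x_t)+\mathbf A^\top\boldsymbol\lambda_t$. Convexity and $\mathbf g_t(\mathbf x_t^*)\preceq\mathbf 0$ give $\mathbf h^\top(\mathbf x_t-\mathbf x_t^*)\ge\Delta_t+\boldsymbol\lambda_t^\top\mathbf g_t$. By (14) and $2K\le\delta$, we have $\|\mathbf h\|^2\le2G^2+\delta\|\boldsymbol\lambda_t\|^2$. Expanding $\|\mathbf x_{t+1}-\mathbf x_t^*\|^2\le\|\mathbf x_t-\mathbf x_t^*-\alpha\mathbf h\|^2$ therefore yields

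$$\frac{\|\mathbf x_{t+1}-\mathbf x_t^*\|^2}{2\alpha}+\Delta_t\le\frac{\|\mathbf x_t-\mathbf x_t^*\|^2}{2\alpha}-\boldsymbol\lambda_t^\top\mathbf g_t+\frac{\alpha\delta}2\|\boldsymbol\lambda_t\|^2+\alpha G^2.\tag{15}$$

Next, expand $\|\boldsymbol\lambda_{t+1}\|^2\le\|\gamma\boldsymbol\lambda_t+\mu\mathbf g_t\|^2$ and divide by $2\gamma\mu$. Since $2\gamma\ge1$ by (8),

$$\frac{\|\boldsymbol\lambda_{t+1}\|^2}{2\gamma\mu}\le\frac\gamma{2\mu}\|\boldsymbol\lambda_t\|^2+\boldsymbol\lambda_t^\top\mathbf g_t+\mu D^2.\tag{16}$$

Add (15) and (16). The cross terms cancel, and the coefficients of $\|\boldsymbol\lambda_t\|^2$ sum to exactly $1/(2\mu)$. Using $1/\gamma\ge2-\gamma=1+\alpha\mu\delta$ on the left, we get

$$\frac{\|\mathbf x_{t+1}-\mathbf x_t^*\|^2}{2\alpha}+\Big(\frac1{2\mu}+\frac{\alpha\delta}2\Big)\|\boldsymbol\lambda_{t+1}\|^2+\Delta_t\le\Phi_t+\alpha G^2+\mu D^2.\tag{17}$$

Finally, the distances from $\mathbf x_{t+1}$ to $\mathbf x_t^*$ and to $\mathbf x_{t+1}^*$ sum to at most $2R$ and differ by at most $\|\mathbf x_{t+1}^*-\mathbf x_t^*\|$. Their squares thus differ by at most $2R\|\mathbf x_{t+1}^*-\mathbf x_t^*\|$, which turns (17) into (10). ∎

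### B. Proof for Theorem 1

Sum (10) over $t=1,\dots,T$. Since $\boldsymbol\lambda_1=\mathbf 0$, $\Phi_1\le R^2/(2\alpha)$ and $\Phi_{T+1}\ge\|\boldsymbol\lambda_{T+1}\|^2/(2\mu)$, we obtain

$$R_T+\frac12\Big(\frac{\|\boldsymbol\lambda_{T+1}\|^2}\mu+\alpha\delta\sum_{t=1}^T\|\boldsymbol\lambda_t\|^2\Big)\le U_T.\tag{18}$$

Hence $R_T\le U_T$. The lower bound follows from $\Delta_t\ge\nabla\psi_t(\mathbf x_t^*)^\top(\mathbf x_t-\mathbf x_t^*)\ge-RG$. ∎

### C. Proof for Theorem 2

Add back to the scaled multiplier everything that has leaked:

$$\mathbf p_t=\frac{\boldsymbol\lambda_t}\mu+\alpha\delta\sum_{k<t}\boldsymbol\lambda_k\succeq\mathbf 0.$$

By (5), $\mathbf p_{t+1}-\mathbf p_t=(\boldsymbol\lambda_{t+1}-\gamma\boldsymbol\lambda_t)/\mu\succeq\mathbf g_t$, so $\mathbf p_{t+1}\succeq[\mathbf p_t+\mathbf g_t]^+$. Since $\mathbf p_1=\mathbf q_1=\mathbf 0$, induction on (3) gives

$$\Big[\sum_{t=1}^T\mathbf g_t\Big]^+\preceq\mathbf q_{T+1}\preceq\mathbf p_{T+1}.\tag{19}$$

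The Cauchy–Schwarz inequality with weights $1/\mu,\alpha\delta,\dots,\alpha\delta$ gives

$$\|\mathbf p_{T+1}\|^2\le\Big(\frac1\mu+\alpha\delta T\Big)\Big(\frac{\|\boldsymbol\lambda_{T+1}\|^2}\mu+\alpha\delta\sum_{t=1}^T\|\boldsymbol\lambda_t\|^2\Big).$$

By (18), the last factor is at most $2(U_T-R_T)\le2(U_T+RGT)$. ∎

### D. Proof for Theorem 3

Appendices B and C use the algorithm only through (5) and (10). It therefore suffices to prove (17) in a time-slot with $\boldsymbol\nu_t=\boldsymbol\lambda_{t+1}$. Since $2K\le\gamma\delta$, the derivation of (15) now gives

$$\frac{\|\mathbf x_{t+1}-\mathbf x_t^*\|^2}{2\alpha}+\Delta_t\le\frac{\|\mathbf x_t-\mathbf x_t^*\|^2}{2\alpha}-\boldsymbol\lambda_{t+1}^\top\mathbf g_t+\frac{\alpha\gamma\delta}2\|\boldsymbol\lambda_{t+1}\|^2+\alpha G^2.\tag{20}$$

The identity $\|[\mathbf v]^+\|^2=\mathbf v^\top[\mathbf v]^+$ and (5) give

$$\|\boldsymbol\lambda_{t+1}\|^2=\gamma\boldsymbol\lambda_{t+1}^\top\boldsymbol\lambda_t+\mu\boldsymbol\lambda_{t+1}^\top\mathbf g_t\le\frac{\gamma^2}2\|\boldsymbol\lambda_{t+1}\|^2+\frac12\|\boldsymbol\lambda_t\|^2+\mu\boldsymbol\lambda_{t+1}^\top\mathbf g_t.$$

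As $2-\gamma^2=1+\alpha\mu\delta(1+\gamma)$, dividing by $\mu$ yields

$$\Big(\frac1{2\mu}+\frac{\alpha\delta}2+\frac{\alpha\gamma\delta}2\Big)\|\boldsymbol\lambda_{t+1}\|^2\le\frac{\|\boldsymbol\lambda_t\|^2}{2\mu}+\boldsymbol\lambda_{t+1}^\top\mathbf g_t.\tag{21}$$

Adding (20) and (21) gives (17), even without the term $\mu D^2$. ∎
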